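\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PT}{\mathcal{D}^{\mathrm{PT}}}
\newcommand{\DT}{\mathcal{D}^{\mathrm{DT}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Largest Minimal Super-Arrovian Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lara, Rajsbaum and Ravent\'os-Pujol proved that Arrow's theorem holds on every domain whose $2$-skeleton contains a certain configuration of triangles, called polarization and diversity over triples. They proposed the $2$-skeleton as a route to characterizing such domains. We determine how large a characterization by configurations has to be. Consider strict preferences, $m\ge3$ alternatives and $n$ voters. A domain is super-Arrovian if Arrow's theorem holds on it and on all its supersets. For fixed $m$, the smallest such domains are known to have $\Theta(2^n)$ profiles. We prove that the largest inclusion-minimal ones have $(3+o(1))\binom m3 4^n$ profiles as $n\to\infty$, uniformly in $m$. In the same regime, the number of minimal configurations that force a dictator is $2^{(3/2+o(1))\binom m3 n4^n}$. In a super-Arrovian domain with polarization, at most $\binom{2^{n-1}}2$ further triangles are needed to force the dictator, and this bound is asymptotically sharp. Finally, if only one of polarization and diversity is assumed, then deciding whether Arrow's theorem holds on a given list of profiles is coNP-complete.
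\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} leaves dictatorship as the only unanimous and independent way of aggregating preferences when every profile is admissible. Its proofs use only a small part of the profiles, so it is natural to ask which sets of profiles already force a dictator. Following Fishburn and Kelly \cite{FK}, a domain is called \emph{super-Arrovian} if the theorem holds on it and on every domain that contains it.

Baryshnikov \cite{Bar} represented the set of profiles as a simplicial complex, in which the restriction of a profile to three alternatives is a triangle. Rajsbaum and Ravent\'os-Pujol \cite{RR1,RR2} studied this complex for two voters and three alternatives. In that case they characterized, within a broad class, the domains that escape the theorem. Lara, Rajsbaum and Ravent\'os-Pujol \cite{LRR} went on to any number $n$ of voters and $m$ of alternatives. They showed that a domain is super-Arrovian if it has two families of triangles. \emph{Polarization over triples} asks for six triangles for each triple and each division of the voters in two. \emph{Diversity over triples} asks for one triangle for each pair of incomparable coalitions. Their motivating problem is a complete characterization of the domains that escape Arrow's theorem, and they close with the hope that the $2$-skeleton will carry the characterization of the base case to all $m$ and $n$.

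The strongest possible theorem of their form would list all the minimal sets of triangles that force a dictator. We call these sets \emph{minimal obstructions}. In this paper we find, asymptotically in $n$, how large they can be and how many there are.

\subsection{Our Contributions}

The complex of all profiles has
\[
E=3\binom m3 4^n
\]
edges that involve exactly three alternatives. Our main result, Theorem \ref{thm:main}, says that the largest inclusion-minimal super-Arrovian domain has $(1-o(1))E$ profiles as $n\to\infty$, uniformly in $m\ge3$. Thus there are super-Arrovian domains with a profile for almost every one of these edges, in which no profile can be dispensed with. The same theorem shows that the number of minimal obstructions is $2^{(1/2+o(1))nE}$. Any list of configurations that characterizes the super-Arrovian domains must have at least that many members, and some members must have $(1-o(1))E$ triangles. By comparison, the configurations of \cite{LRR} have $O(m^32^n+4^n)$ triangles.

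We then take the two hypotheses of \cite{LRR} separately. Theorem \ref{thm:PT} shows that a super-Arrovian domain with polarization always owes its dictator to its strongly polarized triangles and at most $\binom{2^{n-1}}2\sim4^n/8$ others. This bound is asymptotically attained by triangles of the very kind that the diversity condition uses. Theorem \ref{thm:hard} shows that deciding whether Arrow's theorem holds on a list of profiles is coNP-complete for domains with polarization and any fixed $m\ge3$, and also for domains with diversity and two voters. So, unless $\mathrm{NP}=\mathrm{coNP}$, neither hypothesis can be replaced by a condition that has short certificates and is necessary and sufficient in the presence of the other.

\subsection{Additional Related Work}

The closest results concern the \emph{smallest} super-Arrovian domains. Improving on \cite{FK}, Dasgupta \cite{Das} proved that their size is $\Theta(2^n)$ for fixed $m$, is $(3+o(1))2^n$ for $m=3$, and is bounded for fixed $n$. He also answered two questions of \cite{FK} on the structure of minimum and minimal domains. We know of no earlier determination of the growth of the largest minimal domains, or of the number of minimal obstructions. By our result, for every fixed large $n$ the largest minimal domains grow like $m^3$, while the smallest stay bounded.

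When all voters choose freely from a common set of preferences, a characterization is available \cite{KM}. In the corresponding abstract setting, possibility domains can be recognized in polynomial time \cite{KKL}. Our hardness results are for arbitrary sets of profiles, which is the setting of \cite{FK,LRR}.

Our upper bounds combine two known ideas. One is the edge count behind the index lemma, which \cite{RR1,RR2} used to prove Arrow's theorem. The other is Lov\'asz's linear algebra bound for critical hypergraphs \cite{Lov76}, which Jansen and Pieterse applied to not-all-equal constraints \cite{JP}. Most of our work is in the matching constructions. Their outline is a dense part together with a sparse part that forces some constraint of the dense part to fail, and it comes from Toft's dense critical graphs \cite{Toft}. Two difficulties are particular to Arrow's setting. Every available constraint is satisfied by all $n$ dictatorships. Also, the variables are the coalitions themselves, so new ones cannot be created and most triples of them cannot be joined by a constraint.

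\section{Preliminaries}

\subsection{Domains and Social Welfare Functions}

Let $X$ be a set of $m\ge3$ alternatives and let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of voters. Subsets of $N$ are \emph{coalitions}. A \emph{profile} gives each voter a strict total order on $X$, and a \emph{domain} is a non-empty set of profiles. A \emph{social welfare function} (SWF) on a domain $D$ maps each profile of $D$ to a strict total order on $X$. It is \emph{unanimous} if it ranks $a$ over $b$ whenever all voters do. It is \emph{independent} if its ranking of $a$ and $b$ depends only on the voters' rankings of $a$ and $b$. It is \emph{dictatorial} if it always returns the order of one fixed voter.

A domain is \emph{Arrow-inconsistent} if all its unanimous independent SWFs are dictatorial, and \emph{Arrow-consistent} otherwise. It is \emph{super-Arrovian} if it and all its supersets are Arrow-inconsistent. A super-Arrovian domain is \emph{minimal} if no proper subset is super-Arrovian. We write $\tau(m,n)$ for the largest number of profiles in a minimal super-Arrovian domain.

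All asymptotic notation refers to $n\to\infty$ and is uniform in $m$. ``Large $n$'' means that $n$ exceeds an absolute constant.

\subsection{Vertices, Edges and Triangles}

The \emph{vertex} $U_{ab}^S$ records that $S$ is the set of voters who prefer $a$ to $b$. Thus $U_{ab}^S=U_{ba}^{S^c}$. A \emph{literal} is an oriented vertex $(ab,S)$, and its negation is $(ba,S^c)$.

\begin{definition}
An \emph{assignment} $f$ gives each literal $(ab,S)$ a value $f_{ab}(S)\in\{0,1\}$ so that $f_{ba}(S^c)=1-f_{ab}(S)$ and $f_{ab}(N)=1$. It is \emph{neutral} if $f_{ab}(S)$ depends only on $S$, in which case we write $f(S)$. The \emph{dictatorship} $\delta_i$ gives $(ab,S)$ the value $1$ iff $i\in S$.
\end{definition}

The value $1$, or \emph{true}, means that society ranks $a$ over $b$. In the language of \cite{LRR}, assignments are the unanimous chromatic vertex maps.

By a \emph{triangle} we mean a profile on three alternatives, identified with its three vertices. For distinct $a,b,c$, the vertices $U_{ab}^S,U_{bc}^T,U_{ac}^H$ form a triangle iff
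\[
S\cap T\subseteq H\subseteq S\cup T .
\]
We denote this triangle by $[abc;S,T,H]$. An assignment $f$ \emph{respects} it if the three social comparisons are transitive, that is, if
\begin{equation}\label{eq:respect}
f_{ac}(H)\in\{f_{ab}(S),f_{bc}(T)\}.
\end{equation}
Otherwise $f$ \emph{violates} it. Dictatorships respect every triangle. By an \emph{edge} we mean a pair $\{U_{ab}^S,U_{bc}^T\}$ with $a,b,c$ distinct. There are $E=3\binom m34^n$ edges, and this one lies in $2^{|S\triangle T|}$ triangles. Simplices that involve more than three alternatives will play no role.

Let $\cT(D)$ be the set of restrictions of the profiles of $D$ to triples. A tournament with no $3$-cycle is transitive. Hence every assignment that respects $\cT(D)$ defines a unanimous independent SWF on $D$, and every such SWF arises in this way. Voter $i$ is a dictator of that SWF iff the assignment agrees with $\delta_i$ on the vertices that occur in $D$.

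\subsection{Polarization and Diversity over Triples}\label{sec:PTDT}

Fix a triple $Y$ and a coalition $G\ne\varnothing,N$. The \emph{strongly polarized} triangles of $G$ on $Y$ are $[abc;G,N,G]$ and $[abc;N,G,G]$, where $abc$ runs over the orderings of $Y$. By \eqref{eq:respect}, they impose, respectively,
\begin{equation}\label{eq:pol}
f_{ab}(G)\le f_{ac}(G)\qquad\text{and}\qquad f_{bc}(G)\le f_{ac}(G).
\end{equation}
These are the twelve inequalities between neighbours on the hexagon $ab,ac,bc,ba,ca,cb$. The six that go around the hexagon in one direction form a \emph{ring}. An assignment respects a ring iff $f_{xy}(G)$ is the same for all distinct $x,y\in Y$, and it then respects all twelve triangles.

The class $\PT$ of \emph{polarization over triples} consists of the domains $D$ such that $\cT(D)$ contains one of the two rings for every such $G$ and $Y$. Any two triples are joined by a sequence of triples in which consecutive ones share a pair. So an assignment that respects these rings is neutral.

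A \emph{diversity triangle} for two incomparable coalitions $G,G'$ is a triangle $[abc;G,G',G\cap G']$. The class $\DT$ of \emph{diversity over triples} consists of the domains $D$ such that $\cT(D)$ contains a diversity triangle for every ordered pair of incomparable coalitions.

\begin{theorem}[Lara, Rajsbaum and Ravent\'os-Pujol \cite{LRR}]\label{thm:LRR}
Every domain in $\PT\cap\DT$ is super-Arrovian.
\end{theorem}

\section{Obstructions in the $2$-Skeleton}

In this section we pass from domains to sets of triangles and prove the upper bounds.

\subsection{Super-Arrovian Domains as Obstructions}

\begin{definition}
A set of triangles is an \emph{obstruction} if the only assignments that respect it are $\delta_1,\dots,\delta_n$. We write $\omega(m,n)$ for the number of obstructions that are minimal under inclusion.
\end{definition}

Call a triangle \emph{trivial} if all voters rank the same alternative last. Every assignment respects every trivial triangle. The \emph{lift} $\hat t$ of a triangle $t$ is the profile in which the three alternatives of $t$ come first, ranked as in $t$, and the others follow in a fixed order common to all voters. Every triangle of $\hat t$ other than $t$ is trivial. For a set $M$ of triangles, let $\hat M=\{\hat t:t\in M\}$.

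The first part of the next lemma is essentially the characterization in \cite{FK}. The proof is in Appendix \ref{app:obs}.

\begin{lemma}\label{lem:obs}
Let $m\ge3$ and $n\ge2$.
\begin{enumerate}
\item A domain $D$ is super-Arrovian iff $\cT(D)$ is an obstruction. If every vertex $U_{ab}^S$ with $S\ne\varnothing,N$ occurs in $D$, this is also equivalent to $D$ being Arrow-inconsistent.
\item If $M$ is a minimal obstruction, then $\hat M$ is a minimal super-Arrovian domain with $|M|$ profiles.
\item The largest size of a minimal obstruction is $\tau(m,n)$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rmk:list}
Suppose that a list of obstructions is complete, in the sense that $\cT(D)$ contains a member of the list whenever $D$ is super-Arrovian. Take $D=\hat M$ for a minimal obstruction $M$. Then the list has a member that consists of $M$ and possibly some trivial triangles. Hence a complete list has at least $\omega(m,n)$ members, and one of them has at least $\tau(m,n)$ triangles.
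\end{remark}

\subsection{Upper Bounds by Counting Edges}

For an assignment $f$ and an edge $e=\{U_{ab}^S,U_{bc}^T\}$, let $d_f(e)=1$ if $f_{ab}(S)=f_{bc}(T)$, and let $d_f(e)=0$ otherwise. In the terminology of \cite{LRR}, $d_f(e)=1$ when the image of $e$ is determined by transitivity. Equivalently, $b$ beats exactly one of $a$ and $c$. A transitive ranking of a triple has one alternative with this property, and a cycle has three. Therefore, for every triangle $t$,
\begin{equation}\label{eq:index}
\sum_{e\subset t}\bigl(d_f(e)-d_{\delta_1}(e)\bigr)=
\begin{cases}2&\text{if $f$ violates $t$,}\\0&\text{if $f$ respects $t$.}\end{cases}
\end{equation}

\begin{proposition}\label{prop:upper}
For all $m\ge3$ and $n\ge2$, we have $\tau(m,n)\le E$ and $\log_2\omega(m,n)\le(1+n/2)E$.
\end{proposition}

\begin{proof}
Let $M$ be a minimal obstruction. For each $t\in M$, some assignment $f^t$ that is not a dictatorship respects $M\setminus\{t\}$, and it must violate $t$. Let $J$ be the incidence matrix with a row for each triangle of $M$ and a column for each edge. By \eqref{eq:index}, $J$ maps the vector $d_{f^t}-d_{\delta_1}$ to twice the unit vector of $t$. So $J$ has rank $|M|$, and $|M|\le E$.

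A non-zero term of a non-zero $|M|\times|M|$ minor of $J$ matches each triangle of $M$ to one of its own edges, with no edge used twice. We can thus specify $M$ by choosing, for each edge, either nothing or one triangle through it. The average of $|S\triangle T|$ over all edges is $n/2$, so
\[
\log_2\omega(m,n)\le\sum_e\log_2\bigl(1+2^{|S\triangle T|}\bigr)\le(1+n/2)E. \qedhere
\]
\end{proof}

For $m=3$, the matrix $J$ represents the boundary map of the complex, suitably oriented. So the complex of a minimal super-Arrovian domain on three alternatives has no rational $2$-cycles.

\section{Large Minimal Obstructions}

We now show that both bounds of Proposition \ref{prop:upper} are asymptotically exact. We first impose Boolean clauses on the non-dictatorial assignments. Then we use these clauses to turn Arrow's theorem into a problem of covering edges by triangles.

\subsection{Simulating Clauses with Triangles}

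\begin{definition}
A coalition $S$ is \emph{small} if $|S|\le0.4n$, and \emph{contested} if $0.4n<|S|<0.6n$. It is \emph{spare} if $|S|$ or $|S^c|$ lies in $[0.47n,0.49n]$. An assignment $f$ is \emph{supermajoritarian} if $f_{ab}(S)=0$ for all $ab$ and all small $S$.
\end{definition}

For $n\ge3$ singletons are small, so a supermajoritarian assignment is not a dictatorship. When a property of coalitions is preserved by complementation, as being contested or spare is, we also apply it to vertices.

\begin{definition}
A \emph{clause} is a non-empty disjunction of literals whose coalitions are contested and not spare. It comes with a triple, its \emph{site}, that contains all the alternatives in those literals. The \emph{load} of a family of clauses is the maximum, over all pairs of alternatives, of the total length of the clauses whose sites contain that pair.
\end{definition}

\begin{lemma}\label{lem:sim}
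Let $n$ be large, let $m\ge3$, and let $\cC$ be a family of clauses of load at most $2^{0.9n}$. There is a set of triangles $\cS(\cC)$ with the following properties.
\begin{enumerate}
\item An assignment that respects $\cS(\cC)$ either is a dictatorship, or is supermajoritarian and satisfies $\cC$.
\item A supermajoritarian assignment that satisfies $\cC$ can be changed, at spare vertices only, so as to respect $\cS(\cC)$. If $m=3$, this change preserves neutrality.
\end{enumerate}
The set $\cS(\cC)$ can be computed in time polynomial in $m$ and $2^n$.
\end{lemma}

The proof is in Appendix \ref{app:sim}. The idea is to run the usual argument with decisive coalitions \cite{KS} and stop it early. If a singleton is decisive, we get a dictator. If none is, we only conclude that small coalitions lose. The contested vertices then remain free, and the small coalitions serve as constants from which clauses can be built.

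\subsection{Arrow's Theorem as a Covering Problem}\label{sec:cover}

Split $N$ into two parts $L$ and $R$, with $|L|=\lfloor n/2\rfloor$ and $1\in L$. Let $\cL$ be the family of subsets of $L$ whose size is within $n/1000$ of $|L|/2$, and define $\cR$ in the same way for $R$.

\begin{definition}
A coalition is \emph{balanced} if it equals $A\cup B$ with $A\in\cL$ and $B\in\cR$. An edge or a triangle is \emph{balanced} if all its vertices are.
\end{definition}

The balanced coalitions are closed under complementation, and there are $(1-o(1))2^n$ of them. They are contested and not spare.

\begin{lemma}\label{lem:gadget}
For large $n$ and every $m\ge3$, there is a set of triangles $\cG$ with the following properties.
\begin{enumerate}
\item If $f$ respects $\cG$ and is not a dictatorship, then there is a balanced edge $e$ such that $f$ violates every balanced triangle through $e$.
\item For every balanced edge $e$ there is a supermajoritarian assignment $f^e$ that respects $\cG$, and that violates a balanced triangle iff the triangle contains $e$.
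\end{enumerate}
\end{lemma}

The set $\cG$ will make $f$ choose three alternatives and two balanced coalitions. A clause that ranged over all balanced coalitions would be too long for Lemma \ref{lem:sim}, so the two halves of each coalition are chosen separately.

\begin{proof}
Let $X=\{1,\dots,m\}$ and fix an idempotent Latin square $\circ$ on $X$.\footnote{For odd $m$, take $x\circ y=(x+y)/2$ modulo $m$. For even $m\ge4$, start from this square of order $m-1$. Copy the entry of each cell $(x,x+1)$ to a new last column and a new last row, and write the new symbol in those cells and in the new corner.} Thus any two of $x$, $y$ and $x\circ y$ determine the third, and $x\circ y\notin\{x,y\}$ when $x\ne y$.

\emph{Selectors.} Fix $R_0\subset R$ of size $\lfloor0.17n\rfloor$ and $L_0\subset L$ of size $\lfloor0.19n\rfloor$. For $x\ne y$, $z=x\circ y$, $A\in\cL$ and $B\in\cR$, define the literals
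\[
\lambda_{xy}(A)=(xz,\,A\cup R_0),\qquad \rho_{xy}(B)=(zy,\,L_0\cup B).
\]
Put in $\cG$ the \emph{selector triangles} $[xzy;A\cup R_0,L_0\cup B,A\cup B]$. These are triangles because $A\cup B$ agrees with the first coalition on $L$ and with the second on $R$. By \eqref{eq:respect}, they say that
\begin{equation}\label{eq:sel}
f_{xy}(A\cup B)\text{ equals the value of $\lambda_{xy}(A)$ or the value of $\rho_{xy}(B)$.}
\end{equation}

\emph{Marks.} Fix distinct coalitions $G_1,\dots,G_6$ of size $\lfloor0.46n\rfloor$. Put in $\cG$ the \emph{mark triangles} $[xyz;G_j,N,G_j]$ for all $j$ and all distinct $x,y,z$. By \eqref{eq:pol}, they say that $f_{xy}(G_j)$ does not depend on $y$. For $j=1,2,3$, we write $\mu_j(x)$ for the literal $(xy,G_j)$ and $\pi_j(x)$ for $(xy,G_{3+j})$. Inside a clause, $y$ is taken to be any other member of the site. We say that $x$ has \emph{mark} $j$ if $\mu_j(x)$ is true.

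Up to an error of $n/1000+O(1)$, the coalitions of the $\lambda$'s, the $\rho$'s and the marks have sizes $0.42n$, $0.44n$ and $0.46n$. So they are contested, not spare and not balanced. By these sizes and the Latin property, all the literals $\lambda_{xy}(A)$, $\rho_{xy}(B)$ and $(xy,G_j)$ lie on different vertices. Their values can therefore be prescribed independently.

\emph{Clauses.} For each $x$ we take the following clauses, with site $\{x-1,x,x+1\}$ read modulo $m$. Here $i,j\in\{1,2,3\}$, and the term $\pi_j(0)$ is omitted.
\begin{itemize}
\item[(C1)] $\pi_j(x)\to\pi_j(x-1)\vee\mu_j(x)$; \ $\neg\mu_i(x)\vee\neg\mu_j(x)$ for $i\ne j$; \ and $\pi_j(m)$ if $x=m$.
\end{itemize}
For each $x\ne y$ we take the following clauses, with site $\{x,y,x\circ y\}$.
\begin{itemize}
\item[(C2)] For $j=1,2$:
\[
\mu_j(x)\wedge\mu_{j+1}(y)\to\bigvee_{A\in\cL}\lambda_{xy}(A),\qquad
\mu_j(x)\wedge\mu_{j+1}(y)\to\bigvee_{B\in\cR}\rho_{xy}(B).
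\]
\item[(C3)] For all $A\in\cL$ and $B\in\cR$:
\[
\mu_3(x)\wedge\mu_1(y)\to\lambda_{xy}(A),\qquad \mu_3(x)\wedge\mu_1(y)\to\rho_{xy}(B).
\]
\end{itemize}
A pair of alternatives lies in $\{x-1,x,x+1\}$ for at most three values of $x$, and in $\{x,y,x\circ y\}$ for at most six values of $(x,y)$. So this family $\cC$ has load $O(2^{n/2})$. We complete $\cG$ by adding $\cS(\cC)$.

\emph{Proof of 1.} By Lemma \ref{lem:sim}, $f$ satisfies $\cC$. By (C1), the least $x$ with $\pi_j(x)$ true exists and has mark $j$. So there are alternatives $a,b,c$ with marks $1,2,3$, and they are distinct by (C1). By (C2) and \eqref{eq:sel}, there are balanced $S$ and $T$ with $f_{ab}(S)=f_{bc}(T)=1$. By (C3) and \eqref{eq:sel}, $f_{ca}$ equals $1$ on all balanced coalitions, so $f_{ac}$ equals $0$ on all of them. The edge $e=\{U_{ab}^S,U_{bc}^T\}$ is as required.

\emph{Proof of 2.} Let $e=\{U_{ab}^S,U_{bc}^T\}$, and take a total order $\succ$ on $X$ that begins with $c,b,a$. At balanced vertices, let $f^e$ rank each pair as $\succ$ does, with the two exceptions $f^e_{ab}(S)=f^e_{bc}(T)=1$. Each exception alone transposes two adjacent alternatives of $\succ$, which keeps the ranking transitive. Together they create a cycle. Hence a balanced triangle is violated iff it contains $e$.

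Give $a,b,c$ the marks $1,2,3$ and give no other marks. Let $\pi_j(x)$ be true iff the alternative with mark $j$ is at most $x$. Set the selectors as follows.
\begin{itemize}
\item For $ab$, only $\lambda_{ab}(S\cap L)$ and $\rho_{ab}(S\cap R)$ are true.
\item For $bc$, only $\lambda_{bc}(T\cap L)$ and $\rho_{bc}(T\cap R)$ are true.
\item For $ca$, all selectors are true.
\item For every other ordered pair, including $ba$, $cb$ and $ac$, all $\lambda$'s are false and all $\rho$'s are true.
\end{itemize}
In the first three cases, $f^e_{xy}(A\cup B)$ is the minimum of its two selectors. In the last case, the two selectors differ. So \eqref{eq:sel} always holds, and (C1)--(C3) hold too. Extend these values to a supermajoritarian assignment and apply part 2 of Lemma \ref{lem:sim}. Only spare vertices change, so selector triangles, mark triangles and balanced triangles are unaffected.
\end{proof}

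\subsection{The Size and the Number of Minimal Obstructions}

We can now prove the main result.

\begin{theorem}\label{thm:main}
As $n\to\infty$, uniformly in $m\ge3$,
\[
\tau(m,n)=(3+o(1))\binom m34^n
\qquad\text{and}\qquad
\log_2\omega(m,n)=\Bigl(\frac32+o(1)\Bigr)\binom m3\,n\,4^n .
\]
\end{theorem}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. For the lower bounds, let $\cK$ be any set of balanced triangles that covers every balanced edge. By part 1 of Lemma \ref{lem:gadget}, $\cG\cup\cK$ is an obstruction. Suppose that an edge $e$ lies in exactly one triangle $t$ of $\cK$. Then $t$ is the only triangle of $\cG\cup\cK$ that $f^e$ violates. So $t\notin\cG$, and $t$ belongs to every obstruction contained in $\cG\cup\cK$. It remains to find many covers in which almost every edge is covered once.

Call a coalition $H$ \emph{tied} if $|H\cap L|$ equals $\lfloor|L|/2\rfloor$ or $\lceil|L|/2\rceil$. This property is preserved by complementation, and only $o(2^n)$ coalitions have it. Call an edge $\{U_{ab}^S,U_{bc}^T\}$ \emph{typical} if neither $S$ nor $T$ is tied, and each of the eight cells of the Venn diagram of $S,T,L$ has size within $n^{2/3}$ of $n/8$. Typical edges are balanced for large $n$. By Chebyshev's inequality, all but $o(E)$ edges are typical.

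For each balanced edge $\{U_{ab}^S,U_{bc}^T\}$ that is not typical, put the balanced triangle $[abc;S,T,S]$ in $\cK$. These triangles have $o(E)$ edges in total. The balanced edges that are still uncovered, which we call \emph{good}, are all typical. There are $(1-o(1))E$ of them.

For each good edge $e=\{U_{ab}^S,U_{bc}^T\}$, add to $\cK$ one triangle $t_e=[abc;S,T,H]$ with
\[
|H\cap L|=\lfloor|L|/2\rfloor,\qquad |H\cap R|=\lfloor|R|/2\rfloor .
\]
Such an $H$ is balanced and tied. To obtain it from $S\cap T$ we choose, in each of $L$ and $R$, a prescribed number $n/8+O(n^{2/3})$ of the $n/4+O(n^{2/3})$ voters of $S\triangle T$ in that part. So there are $2^{n/2-o(n)}$ choices for $t_e$.

Now $\cK$ covers all balanced edges. The other two edges of $t_e$ contain a tied vertex, so they are not good. Hence $t_e$ is the only triangle of $\cK$ through $e$. Take a minimal obstruction $M\subseteq\cG\cup\cK$. It contains all the $t_e$, which are distinct, so $\tau(m,n)\ge(1-o(1))E$ by Lemma \ref{lem:obs}. Moreover, $t_e$ is the only triangle of $M\setminus\cG$ through $e$. Different choices of the $t_e$ therefore give different minimal obstructions, and $\log_2\omega(m,n)\ge(1/2-o(1))nE$.
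\end{proof}

Since $\log_2(m!\,n!)=o(nE)$, the second formula is unchanged if obstructions are counted up to relabelling of voters and alternatives. For $m=3$ it counts the minimal super-Arrovian domains themselves.

\section{Polarization and Diversity Taken Separately}

We now keep one hypothesis of Theorem \ref{thm:LRR} and ask what a necessary and sufficient replacement for the other would involve.

\subsection{How Many Triangles Must Be Added to Polarization}

Polarization makes assignments neutral, and this removes the dependence on $m$. The order $4^n$ of the diversity condition remains.

\begin{theorem}\label{thm:PT}
Let $m\ge3$.
\begin{enumerate}
\item Let $n\ge2$ and let $D\in\PT$ be super-Arrovian. Then the strongly polarized triangles in $\cT(D)$ form an obstruction together with at most $\binom{2^{n-1}}2$ other triangles in $\cT(D)$.
\item For large $n$, there is a super-Arrovian $D\in\PT$ such that $(1-o(1))\binom{2^{n-1}}2$ diversity triangles belong to every obstruction contained in $\cT(D)$. Their lifts belong to $D$, and deleting any one of these profiles leaves an Arrow-consistent domain in $\PT$.
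\end{enumerate}
\end{theorem}

The first part is \eqref{eq:index} restricted to neutral assignments. For the second, selectors force two balanced coalitions with a small intersection to be almost-decisive, which violates their diversity triangle. The details are in Appendix \ref{app:PT}.

\subsection{The Complexity of Arrow-Inconsistency}

\begin{theorem}\label{thm:hard}
Deciding whether a domain, given as a list of profiles, is Arrow-inconsistent is coNP-complete in each of the following cases:
\begin{enumerate}
\item $m\ge3$ is fixed, $n$ is part of the input, and the domain belongs to $\PT$;
\item $n=2$, $m$ is part of the input, and the domain belongs to $\DT$.
\end{enumerate}
\end{theorem}

\begin{proof}
A non-dictatorial unanimous independent SWF can be written down and checked in polynomial time, so the problem is in coNP. We prove hardness in case 1 here, and in case 2 in Appendix \ref{app:two}.

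Take a $3$-CNF formula with $s$ clauses, and the least large $n$ with $2^{n/2}\ge3s$. Fix a triple $Y=\{a,b,c\}$. Represent the variables by literals $(ab,G)$, using distinct coalitions $G$ of size $\lfloor0.46n\rfloor$. There are more than $2^{0.9n}$ such coalitions. The formula becomes a family $\cC$ of clauses with site $Y$ and load at most $3s$. Apply Lemma \ref{lem:sim} with $Y$ as the set of alternatives. Let $D$ consist of the lifts to $X$ of $\cS(\cC)$ and of all strongly polarized triangles on all triples. Then $D\in\PT$, and $D$ is computed in time polynomial in $s$.

If $D$ is Arrow-consistent, then part 1 of Lemma \ref{lem:sim} applies to the restriction to $Y$ of a neutral non-dictatorial assignment. So the formula is satisfiable. Conversely, satisfying values extend to a neutral supermajoritarian assignment on $Y$. By part 2 of the lemma, we may assume that it respects $\cS(\cC)$. Its neutral extension to $X$ respects $\cT(D)$, so $D$ is Arrow-consistent by Lemma \ref{lem:obs}.
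\end{proof}

\section{Conclusions}

The $2$-skeleton determines whether a domain is super-Arrovian, so a characterization in the style of Theorem \ref{thm:LRR} exists. By Remark \ref{rmk:list} and Theorem \ref{thm:main}, for large $n$ it needs a number of configurations that is doubly exponential in $n$, and some of them are nearly as large as the edge count allows. By Theorem \ref{thm:hard}, no other description of the Arrow-inconsistent domains can be tested in polynomial time unless $\mathrm P=\mathrm{NP}$. An efficiently testable characterization will therefore have to restrict the class of domains, and assuming polarization alone or diversity alone is not enough.

Our lower bounds on $\tau$ and $\omega$ require large $n$, and we have not optimized the threshold. We leave open the asymptotic value of $\tau(m,n)/m^3$ for fixed $n$, and the order of the gap $E-\tau(m,n)$.

\appendix
\section{Appendix}

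\subsection{Proof of Lemma \ref{lem:obs}}\label{app:obs}

\begin{proof}
1. Suppose that $\cT(D)$ is an obstruction and $D'\supseteq D$. A unanimous independent SWF on $D'$ comes from an assignment that respects $\cT(D')\supseteq\cT(D)$. So it is dictatorial.

Conversely, suppose that $f$ respects $\cT(D)$ and is not a dictatorship. If all vertices $U_{ab}^S$ with $S\ne\varnothing,N$ occur in $D$, then $f$ defines a non-dictatorial SWF on $D$ itself. Otherwise, for each missing vertex $U_{ab}^S$, add a profile in which $a$ and $b$ come first, exactly $S$ prefers $a$ to $b$, and the other alternatives follow in a common order. All triangles of these profiles are trivial. So $f$ defines a non-dictatorial unanimous independent SWF on the enlarged domain.

2. A minimal obstruction $M$ has no trivial triangle. Hence each $t\in M$ is the only non-trivial triangle of $\hat t$, and $|\hat M|=|M|$. For $M'\subseteq M$, the set $\cT(\hat{M'})$ consists of $M'$ and trivial triangles. It is an obstruction iff $M'=M$. Now apply part 1.

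3. One inequality is part 2. For the other, let $D$ be a minimal super-Arrovian domain and let $M\subseteq\cT(D)$ be a minimal obstruction. For each triangle of $M$, choose a profile of $D$ that contains it. The chosen profiles form a super-Arrovian domain, which must be $D$. Hence $|D|\le|M|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sim}}\label{app:sim}

\begin{proof}
\emph{Step 1: separating the dictatorships.} Let $\cS_0$ consist of the following triangles, for all distinct $a,b,c$ and all voters $i$:
\begin{itemize}
\item[(i)] the strongly polarized triangles of $\{i\}$ on $\{a,b,c\}$;
\item[(ii)] $[abc;\{i\},N,S]$ for every $S\ni i$;
\item[(iii)] $[abc;\{i\},S\setminus\{i\},S]$ for every small $S\ni i$.
\end{itemize}
A supermajoritarian assignment respects $\cS_0$. Indeed, it is constant on the literals $(xy,\{i\})$, it gives different values to the first two literals in (ii), and it gives $0$ to all three literals in (iii).

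Conversely, let $f$ respect $\cS_0$. By (i), $f_{ab}(\{i\})$ depends only on $i$. If this value is $1$ for some $i$, then (ii) gives $f_{ac}(S)=1$ for all $ac$ and all $S\ni i$. Taking negations, we get $f=\delta_i$. If the value is $0$ for all $i$, then (iii) and induction on $|S|$ show that $f$ is supermajoritarian.

\emph{Step 2: auxiliary coalitions.} We treat the clauses one at a time. Consider a clause $\ell_1\vee\dots\vee\ell_w$ with site $Y=\{a,b,c\}$, and let $Q_k$ be the coalition of the literal $\neg\ell_k$. For $k=1,\dots,w$ in turn, we choose a triangle $t_k$ on $Y$. Let $A_k$, $B_k$ and $C_k$ be the sets of voters who prefer $a$ to $b$, $b$ to $c$ and $c$ to $a$ in $t_k$. We require the following of these three coalitions.
\begin{itemize}
\item[(R1)] Their sizes lie in $[0.47n,0.49n]$.
\item[(R2)] No two of them are equal or complementary. None is equal or complementary to a coalition chosen earlier for a clause whose site shares a pair with $Y$, the present clause included.
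\item[(R3)] Each has a small intersection with $Q_k$ and, if $k>1$, with $B_{k-1}$.
\end{itemize}

To see that $t_k$ exists, choose it at random. The six orders on $Y$ correspond to the six ways of belonging to exactly one or exactly two of $A_k,B_k,C_k$. Independently for each voter, give probability $0.56/3$ to each way of the first kind and $0.44/3$ to each way of the second. Then each of the three coalitions contains each voter independently with probability $0.48$.

The sets $Q_k$ and $B_{k-1}$ are already fixed and have fewer than $0.6n$ members. So the intersections in (R3) have expected size below $0.3n$. By Hoeffding's inequality, (R1) and (R3) fail with probability $e^{-\Omega(n)}$.

Two given coalitions among the three are equal with probability $3^{-n}$, and complementary with probability $(2/3)^n$. Each of the three pairs in $Y$ accounts for at most $3\cdot2^{0.9n}$ earlier coalitions. With complements, at most $18\cdot2^{0.9n}$ sets are forbidden. Each is hit by a given one of $A_k,B_k,C_k$ with probability at most $0.52^n<2^{-0.94n}$. So (R2) also fails with probability $e^{-\Omega(n)}$. None of these bounds depends on $m$ or $\cC$. Hence $t_k$ exists for large $n$, and it can be found by trying all $6^n$ triangles on $Y$.

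\emph{Step 3: the triangles of a clause.} We add to $\cS_0$ each $t_k$, and the strongly polarized triangles of $A_k$, $B_k$ and $C_k$ on $Y$. The latter say that each of these coalitions has a single value on the ordered pairs of $Y$. Call these values $\alpha_k,\beta_k,\gamma_k$. Then $t_k$ says that
\begin{equation}\label{eq:nae}
\alpha_k,\beta_k,\gamma_k\text{ are not all equal.}
\end{equation}

Let $Z$ be one of $A_k,B_k,C_k$. Let $(xy,Q)$ be a literal with $Y=\{x,y,z\}$ and $Q\cap Z$ small. A supermajoritarian assignment respects $[xyz;Q,Z,Q\cap Z]$ iff $(xy,Q)$ and $(yz,Z)$ are not both true. By (R3), we may take $(xy,Q)$ to be $\neg\ell_k$ or, if $k>1$, $(ab,B_{k-1})$. We add the triangles of this form that express
\begin{equation}\label{eq:chain}
\alpha_k\to\ell_k\ \ (1\le k\le w),\qquad \gamma_1\to\ell_1,\qquad \beta_w\to\ell_w,\qquad
\neg(\beta_{k-1}\wedge\gamma_k)\ \ (1<k\le w).
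\end{equation}
Doing this for every clause gives $\cS(\cC)$, within the stated time.

\emph{Step 4: verification.} Let $f$ respect $\cS(\cC)$ and not be a dictatorship. By Step 1 it is supermajoritarian, so \eqref{eq:nae} and \eqref{eq:chain} hold. Suppose that all the $\ell_k$ of some clause are false. Then all $\alpha_k$ are $0$, and $\gamma_1=0$. It follows in turn that $\beta_1=1$, $\gamma_2=0$, $\beta_2=1$, and so on up to $\beta_w=1$. Then $\ell_w$ is true, a contradiction. This proves part 1.

Now let $f$ be supermajoritarian and satisfy $\cC$. In each clause choose a true literal $\ell_j$, and set
\[
\alpha_k=1\iff k=j,\qquad \beta_k=1\iff k<j,\qquad \gamma_k=1\iff k>j .
\]
By (R2), no vertex is prescribed twice. By (R1), only spare vertices change. So the assignment remains supermajoritarian, and the literals of $\cC$ keep their values. Conditions \eqref{eq:nae} and \eqref{eq:chain} hold, so the new assignment respects $\cS(\cC)$. If $m=3$, each auxiliary coalition has received a single value on all ordered pairs of $X$, so neutrality is preserved.
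\end{proof}

\subsection{Proof of Theorem \ref{thm:PT}}\label{app:PT}

\begin{proof}
1. Let $\cP$ be the set of strongly polarized triangles in $\cT(D)$. Choose $M\subseteq\cT(D)$ minimal such that $\cP\cup M$ is an obstruction. For $t\in M$, let $v_t$ be the function on neutral assignments given by the left side of \eqref{eq:index}. By minimality, some assignment violates $t$ and respects the rest of $\cP\cup M$. It is neutral because it respects $\cP$. So the functions $v_t$ are linearly independent.

For neutral $f$, put $u(S)=2f(S)-1$, so that $u(S^c)=-u(S)$. If $e=\{U_{ab}^S,U_{bc}^T\}$, then $d_f(e)=(1+u(S)u(T))/2$. Let $S'\in\{S,S^c\}$ and $T'\in\{T,T^c\}$ be the coalitions that omit voter $1$. Then
\[
d_f(e)-d_{\delta_1}(e)=\pm\tfrac12\bigl(u(S')u(T')-1\bigr),
\]
with a sign that does not depend on $f$. This is $0$ when $S'=T'$. Hence all the $v_t$ lie in a space spanned by $\binom{2^{n-1}}2$ functions, and $|M|\le\binom{2^{n-1}}2$.

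2. We first work on a triple $Y=\{a,b,c\}$, with the notation of Section \ref{sec:cover}. Let $\cL'=\{A\in\cL:1\notin A\}$ and $\cB=\{A\cup B:A\in\cL',\,B\in\cR\}$. The family $\cB$ contains exactly one of each two complementary balanced coalitions, so $|\cB|=(1-o(1))2^{n-1}$. Take a colouring $\chi\colon\cL'\to\{1,\dots,n\}$ whose classes differ in size by at most one. Call a pair $\{S,T\}\subseteq\cB$ \emph{admissible} if $\chi(S\cap L)\ne\chi(T\cap L)$ and $S\cap T$ is small. Almost all pairs satisfy both conditions, so there are $(1-o(1))\binom{2^{n-1}}2$ admissible pairs. The members of an admissible pair are incomparable, since neither is small.

Fix $R_0$ as before, and distinct sets $L_1,\dots,L_n\subset L$ of size $\lfloor0.19n\rfloor$. The two \emph{selectors} of $A\cup B\in\cB$ are the literals $(ab,A\cup R_0)$ and $(bc,L_{\chi(A)}\cup B)$. Consider the statement
\begin{quote}
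$(*)$ there is an admissible pair whose four selectors are true.
\end{quote}
Introduce $2n$ new Boolean variables that spell out two coalitions. A Boolean circuit of size $n^{O(1)}2^{n/2}$, with gates of fan-in two, checks that they form an admissible pair whose selectors are true. Indeed, besides counting and comparing, it only has to look up entries in tables indexed by a subset of $L$, or by a colour and a subset of $R$. With one more variable for each gate \cite{Tse}, we obtain a conjunction $\cC$ of clauses of total length $n^{O(1)}2^{n/2}$. The new variables can be set so as to satisfy $\cC$ iff $(*)$ holds. Represent them by literals $(ab,G)$ with distinct coalitions $G$ of size $\lfloor0.46n\rfloor$. For large $n$, Lemma \ref{lem:sim} applies to $\cC$ with $Y$ as the set of alternatives.

Let $\mathcal O$ consist of
\begin{itemize}
\item all strongly polarized triangles on all triples of $X$;
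\item the set $\cS(\cC)$;
\item the selector triangles $[abc;A\cup R_0,L_{\chi(A)}\cup B,A\cup B]$ for $A\in\cL'$ and $B\in\cR$;
\item one diversity triangle $t_{S,T}=[abc;S,T,S\cap T]$ for each admissible pair $\{S,T\}$.
\end{itemize}
Let $D=\hat{\mathcal O}$, which belongs to $\PT$.

Suppose that $f$ respects $\mathcal O$ and is not a dictatorship. It is neutral, so its restriction to $Y$ is not a dictatorship either. By Lemma \ref{lem:sim}, $f$ is supermajoritarian and satisfies $(*)$. The selector triangles then give $f(S)=f(T)=1$ for some admissible pair. Since $f(S\cap T)=0$, the triangle $t_{S,T}$ is violated, a contradiction. So $\mathcal O$ is an obstruction and $D$ is super-Arrovian.

Now fix an admissible pair $\{S,T\}$. Define a neutral supermajoritarian $f$ as follows. On $\cB$, it is $1$ exactly at $S$ and $T$. The only true selectors are the four of $S$ and $T$. The new variables are set so as to satisfy $\cC$. As in Lemma \ref{lem:gadget}, the sizes of the coalitions show that these prescriptions do not conflict. Since $S\cap L$ and $T\cap L$ have different colours, both selectors of a member of $\cB$ are true iff that member is $S$ or $T$. So its value is the minimum of its selectors, and all selector triangles are respected. Among the triangles of the admissible pairs, only $t_{S,T}$ is violated.

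Change $f$ on $Y$ by part 2 of Lemma \ref{lem:sim}, and extend it neutrally to $X$. It then respects all of $\cT(D)$ except $t_{S,T}$. Hence $t_{S,T}$ lies in every obstruction contained in $\cT(D)$. The domain $D\setminus\{\hat t_{S,T}\}$ is still in $\PT$, and it is Arrow-consistent by Lemma \ref{lem:obs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard} for Two Voters}\label{app:two}

\begin{proof}
For $n=2$, an assignment is an arbitrary choice of the values $x_{ab}=f_{ab}(\{1\})$, one for each ordered pair. The two dictatorships are the two constant choices. By \eqref{eq:pol}, triangles can impose an inequality in either direction, and hence an equality, between two ordered pairs with the same first entry or the same second entry. The triangle $[abc;\{1\},\{1\},\{1\}]$ imposes $x_{ac}\in\{x_{ab},x_{bc}\}$.

We reduce from $2$-colourability of $3$-uniform hypergraphs, which is NP-complete \cite{Lov73}. First rewrite an instance as a system of constraints $w\in\{u,v\}$, whose \emph{terms} are Boolean variables or the constants $0$ and $1$. For each point $u$ of the hypergraph, take variables $u,u'$ and the constraints $0\in\{u,u'\}$ and $1\in\{u,u'\}$. These say that $u'=1-u$. For each hyperedge $\{u,v,w\}$, take the constraint $w'\in\{u,v\}$. This says that the hyperedge is not monochromatic.

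We use two special alternatives $p,q$, two alternatives $u_1,u_2$ for each term $u$, and three new alternatives for each constraint. We impose the following by triangles.
\begin{itemize}
\item[(a)] For all $a\notin\{p,q\}$: \ $x_{ap}=x_{qp}=x_{qa}$ and $x_{aq}=x_{pq}=x_{pa}$.
\item[(b)] For all distinct $a,b\notin\{p,q\}$: \ $x_{ap}\le x_{ab}\le x_{aq}$.
\item[(c)] $x_{u_1u_2}=x_{u_1p}$ for the term $u=0$, and $x_{u_1u_2}=x_{u_1q}$ for the term $u=1$.
\item[(d)] For each constraint $w\in\{u,v\}$ with alternatives $a,b,c$: \ $x_{ac}\in\{x_{ab},x_{bc}\}$ and
\[
x_{ab}=x_{au_2}=x_{u_1u_2},\qquad x_{bc}=x_{bv_2}=x_{v_1v_2},\qquad x_{ac}=x_{aw_2}=x_{w_1w_2}.
\]
\end{itemize}
Let $D$ be the set of lifts of these triangles. It is computed in polynomial time, and every vertex $U_{ab}^{\{1\}}$ occurs in it. Also,
\[
[abc;N,\{1\},\{1\}]=[bca;\{1\},\{2\},\varnothing],\qquad
[abc;\{1\},N,\{1\}]=[cab;\{2\},\{1\},\varnothing].
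\]
Triangles of both kinds are used in (a), so $D\in\DT$.

Let $f$ respect $\cT(D)$. By (a) and (b), we have $x_{qp}\le x_{ab}\le x_{pq}$ for every ordered pair $ab$. If $f$ is not a dictatorship, it follows that $x_{qp}=0$ and $x_{pq}=1$. Then (c) and (d) show that the values $x_{u_1u_2}$ solve the system.

Conversely, take a solution of the system. Set $x_{qp}=0$ and $x_{pq}=1$, and set the other pairs that involve $p$ or $q$ by (a). Give each $x_{u_1u_2}$ the value of the term $u$, and copy these values along the equalities in (d). Each ordered pair in (d) is tied to only one term, so there is no conflict. Set the remaining values arbitrarily. The resulting assignment satisfies (a)--(d) and is not constant. By Lemma \ref{lem:obs}, $D$ is Arrow-consistent iff the hypergraph is $2$-colourable.
\end{proof}

\end{document}
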